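# Certifying multi-view association against low-rank contamination via devariation

Claude

*Autonomous unpublished manuscript*

## Abstract

An association between two high-dimensional views may be an artifact of hidden confounders, corrupted records or preprocessing, each of which changes the data by a matrix of low rank. We ask how large this rank must be to account for an observed association, when the change may have any size and may depend on the data. Devariation, the singular value clipping that Pan, He and Park introduced to gain power, gives an answer. We prove that a rank-one change of a view moves its devariated Gram matrix by at most three times the squared threshold in nuclear norm. For fixed thresholds, this turns the devariation RV test into a lower confidence bound for the rank, valid in finite samples under exchangeability alone.

For Gaussian views with dimensions proportional to the sample size $n$, within-view covariances that are well conditioned apart from a few spikes, and suitable thresholds, the bound grows at least linearly in the sum $\Delta$ of squared canonical correlations. This order cannot be improved, even when the association has very high rank. Data with $r$ weak joint factors of variance $\sigma^2$ and uniformly random loadings can be counterfeited from two independent noise matrices by a change of rank $O(r\sigma^4+\log n)$.

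For tests that use only the fully devariated (whitened) views, we also find the exact constant. Suppose that the aspect ratios are unequal and sum to less than one, that the canonical correlations vanish uniformly, and that $\Delta\ge n^\varepsilon$. Then an association with RV $z$-score $z$ can be certified against contamination of rank up to $(\sqrt2/\pi+o(1))z$, and no further.

## 1 Introduction

A small $p$-value from an association test shows that two views are dependent, but not that the dependence is of scientific interest. In brain imaging, head motion, head size and scanner site leave traces in every modality. A few failed scans can dominate a cross-covariance, and adjusting both views for the same covariates creates dependence of its own. These artifacts have little in common except that each alters the data matrices in a few directions.

Pan, He and Park (2026) proposed clipping the singular values of each view before applying the RV test. They call this *devariation*, and show that it gains power when individual structure dominates. Their Theorem 4 also gives a limiting power below one for joint factors of diverging strength, which they treat as a small price. We take it as the starting point for a different question. If no single factor can move the statistic far, a large value should prove that no small collection of artifacts is responsible. **How much low-rank contamination does it take to fake an association, and can devariation measure it?**

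Existing methods address neighboring problems. High-dimensional independence tests and their lower bounds concern exact independence (Ramdas et al., 2016; Li, 2026). Theory for the number of shared components requires them to separate from the noise spectrum (Bao et al., 2019; Kim and Jung, 2026). Sensitivity analysis usually bounds the strength of a confounder (Rosenbaum, 2002; Cinelli and Hazlett, 2020), whereas we bound only its rank. Robust testing allows a fraction of the observations to be replaced (Huber, 1965; Diakonikolas and Kane, 2021; Canonne et al., 2023), whereas a rank-one change can alter all of them. Closest in spirit is the trim transform of Ćevid, Bühlmann and Meinshausen (2020), who use the same clipping to estimate a sparse regression under dense confounding. We know of no earlier validity or optimality result for association testing under arbitrary low-rank contamination.

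We obtain three results.

1. *Validity.* Take the excess of the devariation statistic over its permutation quantile and divide by $3\lambda_X^2\lambda_Y^2$, where $\lambda_X,\lambda_Y$ are fixed thresholds. This is a finite-sample lower confidence bound for the rank of any contamination that could have produced the data from independent, exchangeable views.
2. *Optimal order.* In a proportional Gaussian model with $r_J$ weak joint factors of variance $\sigma_J^2$, random loadings and $r_J\sigma_J^4\ge\log n$, this bound has order $r_J\sigma_J^4$. No valid bound has larger order, because a contamination of that rank reproduces the whole distribution of the data asymptotically.
3. *An exact constant.* For diffuse Gaussian association (Assumption 1c) and tests based on whitened views, the critical rank is $\sqrt2/\pi$ times the RV $z$-score. It is attained by counting the squared sample canonical correlations above the middle of their bulk.

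Section 2 describes the procedure, Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Supplementary Material at the end.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $d_1(X)\ge d_2(X)\ge\cdots$ for singular values. Scalar functions act on symmetric matrices through their eigenvalues. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change from line to line.

## 2 Method

### 2.1 Setup

We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$, with one row per subject. For an integer $k\ge0$, the hypothesis $H_0(k)$ states that there are independent random matrices $X_0$ and $Y_0$, with the rows of $X_0$ exchangeable, such that almost surely

$$
\operatorname{rank}(X-X_0)+\operatorname{rank}(Y-Y_0)\le k. \tag{1}
$$

The two differences may depend on $(X_0,Y_0)$ in any way. We write $H_0^G(k)$ for the smaller hypothesis in which $X_0$ and $Y_0$ have i.i.d. centered Gaussian rows with nonsingular covariances.

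A corrupted subject, a corrupted feature, an additive confounder or a covariate that has been regressed out each costs at most one unit per affected view. With i.i.d. subjects, the JIVE model of Pan, He and Park (after Lock et al., 2013) satisfies $H_0(2r_J)$, where $r_J$ is the joint rank.

### 2.2 Devariation and related statistics

Given a threshold $\lambda_X>0$, the matrix $X_{\rm dev}$ has the singular vectors of $X$ and singular values $\min\{d_i(X),\lambda_X\}$. Put

$$
K_X=\lambda_X^{-2}X_{\rm dev}X_{\rm dev}^\top=\min(XX^\top/\lambda_X^2,\,1),
$$

and define $K_Y$ likewise. We normalize the devariation RV statistic $T_{\rm dev}$ as

$$
R(X,Y)=\frac{T_{\rm dev}}{\lambda_X^2\lambda_Y^2}=\operatorname{tr}(K_XK_Y).
$$

Very large thresholds give the ordinary RV statistic. If $p<n$ and the threshold is below every singular value, then $X_{\rm dev}/\lambda_X=X(X^\top X)^{-1/2}$, which we call the *whitened view*. When both views are whitened, $R$ is Pillai's trace, the sum of the squared sample canonical correlations.

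### 2.3 Proposed method

Fix the thresholds and a level $\alpha\in(0,1)$. For a permutation matrix $\Pi$, let $D_\Pi(X,Y)=R(X,Y)-R(\Pi X,Y)$. Define

$$
\mathrm{pv}(k)=\frac1{n!}\#\{\Pi:D_\Pi(X,Y)\le3k\},\qquad \hat k=\min\{k\ge0:\mathrm{pv}(k)>\alpha\}. \tag{2}
$$

We reject $H_0(k)$ when $k<\hat k$, and call $\hat k$ the *certified rank*. If $R_\alpha$ is the $(\lfloor\alpha n!\rfloor+1)$th largest permuted statistic, then $\hat k=\lceil(R-R_\alpha)_+/3\rceil$. For $k=0$ this is the permutation test of Pan, He and Park, and no further computation is needed.

**Remark 1.** The proof of validity compares the statistics one permutation at a time. It therefore also covers the usual Monte Carlo test, which uses the identity together with random permutations.

**Remark 2.** Pan, He and Park estimate each threshold by a multiple of the median singular value. Under (1), $d_{j+k}(X)\le d_j(X_0)\le d_{j-k}(X)$. Maximizing $\mathrm{pv}(k)$ over the resulting ranges of thresholds preserves validity, because the thresholds of the clean data lie in these ranges and are unchanged by permutation.

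## 3 Theory

We first prove validity for arbitrary data, and then study three Gaussian scenarios. The first gives a lower bound on the certified rank. The second shows that no procedure can improve its order. The third identifies the exact constant after whitening.

### 3.1 Finite-sample validity

**Theorem 1.** For all real matrices $X,X'$ of the same size, devariated at the same threshold $\lambda$,

$$
\big\|X_{\rm dev}X_{\rm dev}^\top-X'_{\rm dev}X_{\rm dev}'^{\top}\big\|_*\le3\lambda^2\operatorname{rank}(X-X').
$$

The constant cannot be replaced by any number below $2$.

A rank-one change generally moves all the singular vectors, so the difference on the left need not have low rank. The bound nevertheless depends neither on the dimensions nor on the size of the change.

**Theorem 2.** Under $H_0(k)$, for any fixed thresholds and all $n,p,q$, we have $\mathbb P(\hat k\le k)\ge1-\alpha$.

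In particular, $\hat k/2$ is a lower confidence bound for the JIVE joint rank that needs no condition on signal strength or on the noise distribution.

**Technical set-up.** The remaining results share the following condition.

**Assumption 1.** For a constant $\gamma\ge1$, we have $n/\gamma\le p,q\le\gamma n$, with $n\ge2$. The rows of $[X,Y]$ are i.i.d. centered Gaussian, with nonsingular within-view covariances $\Sigma_X,\Sigma_Y$ and cross-covariance $\Sigma_{XY}$.

Let $\rho_1\ge\rho_2\ge\cdots$ be the population canonical correlations. We measure association by

$$
\Delta=\sum_j\rho_j^2=\|\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}\|_F^2 .
$$

### 3.2 Scenario 1: spiked within-view covariance

**Assumption 1a.** Assumption 1 holds, $\lambda_X=\tau_X(\sqrt n+\sqrt p)$ and $\lambda_Y=\tau_Y(\sqrt n+\sqrt q)$. For some $\kappa\ge1$, the matrix $\Sigma_X$ has no eigenvalue below $\tau_X^2/\kappa$ and at most $s$ eigenvalues above $\tau_X^2$. The same holds for $\Sigma_Y$ with $\tau_Y$.

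The spikes may be arbitrarily large. With $\kappa=1$, this includes the Gaussian JIVE model with the thresholds of Pan, He and Park.

**Theorem 3.** Under Assumption 1a, for each $\beta\in(0,1)$ there is $C=C(\alpha,\beta,\gamma)$ such that, with probability at least $1-\beta$,

$$
\hat k\ \ge\ \frac{\Delta}{3\kappa^2(1+\sqrt{p/n})^2(1+\sqrt{q/n})^2}-2s-C .
$$

Thus $H_0(k)$ is rejected once $\Delta$ exceeds a constant multiple of $1+k+s$.

### 3.3 Scenario 2: many weak joint factors

A contamination of rank $k$ can create $k$ strong correlations, so $\Delta$ of order $k$ is clearly needed for some alternatives. One might expect to do much better when the association is spread over far more than $k$ directions. This turns out to be impossible.

**Assumption 1b.** The dimensions are as in Assumption 1, $1\le r_J\le(p+q)/2$, and

$$
[X,Y]=\sigma_JSL^\top+E .
$$

Here $S$ and $E$ are standard Gaussian, $L$ is uniform among $(p+q)\times r_J$ matrices with orthonormal columns, and the three are independent. Also $0<\sigma_J\le\sigma_0$, where $\sigma_0\le1$ is a sufficiently small constant depending on $\gamma$.

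This is a JIVE model without individual structure, with the loadings normalized across both views together. Given $L$, it satisfies Assumption 1.

**Theorem 4.** Under Assumption 1b there are $c,C$, depending only on $\gamma$, such that the following hold as $n\to\infty$.

(a) With probability tending to one, $\rho_1\le\sigma_J^2$ and $cr_J\sigma_J^4\le\Delta\le r_J\sigma_J^4$.

(b) If $k\ge C(r_J\sigma_J^4+\log n)$, some distribution in $H_0^G(k)$ is within $o(1)$ in total variation of the law of $(X,Y)$. Its clean matrices $X_0,Y_0$ have i.i.d. entries.

For example, take $r_J$ of order $n$ and $\sigma_J^2=n^{-1/4}$. The cross-covariance has rank of order $n$, yet a contamination of rank $O(\sqrt n)$ deceives every test.

**Corollary 1.** Suppose Assumption 1b holds with $r_J\sigma_J^4\ge\log n$. Using the thresholds of Assumption 1a with $\tau_X^2=\tau_Y^2=2$,

$$
\mathbb P(\hat k\ge cr_J\sigma_J^4)\to1 .
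$$

Conversely, let $\tilde k$ be any statistic with $\mathbb P(\tilde k\le k)\ge1-\alpha$ under $H_0^G(k)$ for every $k$. Then

$$
\mathbb P(\tilde k>Cr_J\sigma_J^4)\le\alpha+o(1).
$$

The first statement follows from Theorem 4(a) and Theorem 3, applied given $L$ with $\kappa=2$ and $s=0$. The second follows from Theorem 4(b). So devariation attains the best order even among procedures that may assume the clean data are Gaussian.

### 3.4 Scenario 3: unrestricted within-view covariance

When nothing is known about $\Sigma_X$ and $\Sigma_Y$, it is natural to whiten both views. Tests based on the whitened views include all tests based on sample canonical correlations.

**Assumption 1c.** Assumption 1 holds with $p/n\to c_X$ and $q/n\to c_Y$, where $0<c_X<c_Y$ and $c_X+c_Y<1$. Moreover $\rho_1\to0$, and $\Delta\ge n^\varepsilon$ for some fixed $\varepsilon>0$.

Let $N(X,Y)$ be the number of squared sample canonical correlations that exceed

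$$
t_0=\frac pn+\frac qn-\frac{2pq}{n^2}.
$$

For independent Gaussian views its distribution is free of $\Sigma_X,\Sigma_Y$. Let $N_\alpha$ be the $1-\alpha$ quantile of that distribution. The *counting test* rejects when $N>N_\alpha+k$.

**Theorem 5.** Suppose Assumption 1c holds, fix $\eta\in(0,1)$, and let

$$
k^*=\frac{\Delta}{\pi}\sqrt{\frac{(1-c_X)(1-c_Y)}{c_Xc_Y}} .
$$

(a) The counting test has level $\alpha$ under $H_0^G(k)$ for every $n$. If $k\le(1-\eta)k^*$, its power tends to one, whatever $\Sigma_X$ and $\Sigma_Y$ are.

(b) Let $k\ge(1+\eta)k^*$. Any test that depends only on the whitened views and has level $\alpha$ under $H_0^G(k)$ has power at most $\alpha+o(1)$ against some Gaussian law with the given canonical correlations. That law can be taken to have identity within-view covariances.

(c) Let $z$ be the statistic $R$ of the whitened views, standardized by its mean and standard deviation under Gaussian independence. Then

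$$
\frac{k^*}{z}\to\frac{\sqrt2}{\pi}\quad\text{in probability}.
$$

The ratio $\sqrt2/\pi\approx0.45$ depends on neither the aspect ratios, the within-view covariances, nor the individual sizes of the weak correlations.

**Theoretical novelty.** Couplings are the usual route to adversarial lower bounds (see Pydi and Jog, 2020). The difficulty here is that the obvious coupling of signal-plus-noise with noise has a difference of rank $r_J$. We instead couple the spectra, so that the weak signal multiplies every singular value by almost the same factor. The rank needed is then the largest number of singular values in a short window. The tools are classical: monotone Gibbs couplings (Holley, 1974), the converse of interlacing (Thompson, 1976), and a resolvent bound on eigenvalue crowding (Erdős, Schlein and Yau, 2009). The contour argument behind Theorem 1 is also a standard technique. General results for Lipschitz functions give weak trace-class bounds that grow with the perturbation (Nazarov and Peller, 2009), which would not suffice here.

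## 4 Discussion

The saturation of the devariation statistic under strong factors gives it a second use. Its excess over the permutation quantile certifies a rank of contamination below which the association cannot be explained away. In Scenario 2, no method certifies a larger order.

The results have several limits.

- The lower bounds use contamination that depends on the clean data. They do not cover the narrower hypothesis in which confounders are independent of the noise.
- Theorem 5(b) is restricted to whitened views. We have not found the exact constant among all tests in Scenario 2.
- We do not know whether the terms $\log n$ in Theorem 4 and $2s$ in Theorem 3 are needed.
- Rescaling every column by a standard deviation computed from contaminated data is not a low-rank operation, so it is not covered by (1).

Finally, the margin in (2) protects against the worst case and will often be conservative. We have not studied it numerically.

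## Supplementary material

We repeatedly use the following bound for a standard Gaussian $a\times b$ matrix $G$ (Davidson and Szarek, 2001):

$$
\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2},\qquad t>0. \tag{A.1}
$$

### A.1 Proofs of Theorems 1 and 2

**Theorem 1.** By scaling and the triangle inequality, take $\lambda=1$ and $X'=X+uv^\top$ with $|v|=1$. Both $XX^\top$ and $X'X'^\top$ differ by rank at most one from

$$
X(I-vv^\top)X^\top=X'(I-vv^\top)X'^\top .
$$

Put $\phi(x)=(1-x)_+=1-\min(x,1)$. It suffices to show that $\|\phi(W)-\phi(W')\|_*\le3/2$ for positive semidefinite $W,W'$ with $\operatorname{rank}(W-W')\le1$.

By continuity, assume that $1$ is an eigenvalue of neither matrix. Then

$$
\phi(W)-\phi(W')=\frac1{2\pi \mathrm i}\oint_{|\zeta|=1}(1-\zeta)\{(\zeta-W)^{-1}-(\zeta-W')^{-1}\}\,d\zeta .
$$

The difference in braces has rank at most one, so its nuclear norm equals its operator norm.

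The map $x\mapsto(\zeta-x)^{-1}$ sends $\mathbb R$ into a circle of diameter $1/|\operatorname{Im}\zeta|$. Both resolvents are therefore within $1/(2|\operatorname{Im}\zeta|)$ of the same scalar matrix, and their difference has norm at most $1/|\operatorname{Im}\zeta|$. If $\operatorname{Re}\zeta\le0$ and $x\ge0$, then also

$$
\Big|\frac1{\zeta-x}-\frac1{2\zeta}\Big|=\frac{|\zeta+x|}{2|\zeta-x|}\le\frac12,
$$

so on the left half of the contour the difference has norm at most $1$. Writing $\zeta=e^{\mathrm it}$ gives

$$
\|\phi(W)-\phi(W')\|_*\le\frac1\pi\Big\{\int_0^{\pi/2}\frac{dt}{\cos(t/2)}+\int_{\pi/2}^{\pi}2\sin(t/2)\,dt\Big\}
=\frac{2\log(1+\sqrt2)+2\sqrt2}{\pi}<1.47 .
$$

The pair $X=e_1e_1^\top$, $X'=e_2e_1^\top$ shows that the constant is at least $2$. ∎

**Theorem 2.** Since $K_{\Pi X}=\Pi K_X\Pi^\top$,

$$
D_\Pi=\operatorname{tr}\{K_X(K_Y-\Pi^\top K_Y\Pi)\}=\operatorname{tr}\{(K_X-\Pi K_X\Pi^\top)K_Y\}.
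$$

The matrices in parentheses have norm at most one, because $0\preceq K_X,K_Y\preceq I$. Changing one view at a time, Theorem 1 gives

$$
|D_\Pi(X,Y)-D_\Pi(X',Y')|\le3\{\operatorname{rank}(X-X')+\operatorname{rank}(Y-Y')\}. \tag{A.2}
$$

Under $H_0(k)$, it follows that $\mathrm{pv}(k)$ is at least the ordinary permutation $p$-value of $(X_0,Y_0)$. That $p$-value exceeds $\alpha$ with probability at least $1-\alpha$. ∎

### A.2 Proof of Theorem 3

Rescale so that $\tau_X=\tau_Y=1$.

*Removing the spikes.* Replace $X$ by $X\max(\Sigma_X,1)^{-1/2}$, and $Y$ likewise. Each change has rank at most $s$, so every $D_\Pi$ moves by at most $6s$, by (A.2). The canonical correlations are unchanged. The new within-view covariances lie between $I/\kappa$ and $I$, so the new cross-covariance satisfies

$$
\Delta/\kappa^2\le\|\Sigma_{XY}\|_F^2\le\gamma n .
$$

The next two steps concern the new data.

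*Removing the clipping.* Write $X=G\Sigma_X^{1/2}$, so that $d_i(X)\le d_i(G)$. Put

$$
e_X=\|XX^\top/\lambda_X^2-K_X\|_*=\sum_i\{d_i(X)^2/\lambda_X^2-1\}_+ .
$$

Fix $t>0$ and let $j=\lceil2t\sqrt n\rceil$. Apply (A.1) to $G$ and, if $j<n$, to $G$ with $j$ rows deleted, noting that $\sqrt{n-j}\le\sqrt n-t$. With probability at least $1-2e^{-t^2/2}$, we get $d_1(G)\le\lambda_X+t$, and at most $j$ singular values of $G$ exceed $\lambda_X$. Then $e_X\le(2t+1)(2t+t^2)$. The same holds for $e_Y$.

With $Q_\Pi=n^{-2}\|X^\top\Pi^\top Y\|_F^2$, we have for every $\Pi$

$$
\Big|R(\Pi X,Y)-\frac{n^2Q_\Pi}{\lambda_X^2\lambda_Y^2}\Big|\le e_X+e_Y+e_Xe_Y .
$$

*The unclipped statistic.* For fixed $\Pi$, Wick's formula gives

$$
n^2\,\mathbb EQ_\Pi=n\operatorname{tr}\Sigma_X\operatorname{tr}\Sigma_Y+\{(\operatorname{tr}\Pi)^2+\operatorname{tr}(\Pi^2)\}\|\Sigma_{XY}\|_F^2 .
$$

The factor in braces is nonnegative, equals $n^2+n$ at the identity, and has mean $4$ for uniform $\Pi$. The joint covariance has norm at most $2$, so the Gaussian Poincaré inequality and (A.1) give, for every fixed $\Pi$,

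$$
\operatorname{Var}Q_\Pi\le8n^{-4}\,\mathbb E\big(\|Y\|^4\|X\|_F^2+\|X\|^4\|Y\|_F^2\big)\le C(\gamma).
$$

Hence $\mathbb E\big|Q_I-Q_\Pi-\|\Sigma_{XY}\|_F^2\big|\le C(\gamma)$ for an independent uniform $\Pi$.

*Conclusion.* Combine the three steps. For a large enough $C(\alpha,\beta,\gamma)$, the original data satisfy

$$
D_\Pi>b:=\frac{n^2\Delta}{\kappa^2\lambda_X^2\lambda_Y^2}-6s-3C
$$

with probability at least $1-\alpha\beta$ over the data and $\Pi$. By Markov's inequality, with probability at least $1-\beta$ the fraction of permutations with $D_\Pi\le b$ is at most $\alpha$. On that event $3\hat k>b$. ∎

### A.3 Three lemmas

Let $G$ be a standard Gaussian $a\times d$ matrix with $a\ge d$. The law $\mathsf P$ of its squared singular values $x_1>\dots>x_d>0$ has density proportional to

$$
\prod_{i<j}(x_i-x_j)\prod_ix_i^{(a-d-1)/2}e^{-x_i/2}.
$$

**Lemma 1 (coupling by dilation).** Let $\mathsf Q\propto e^U\mathsf P$ be a probability measure, with $U$ continuously differentiable on $(0,\infty)^d$. Suppose that $u_-\le2\partial_iU\le u_+$ on $(0,x_*]^d$ for every $i$, where $0\le u_-\le u_+\le1/2$. Then $x\sim\mathsf P$ and $x'\sim\mathsf Q$ can be coupled so that

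$$
\frac{x_i}{1-u_-}\le x_i'\le\frac{x_i}{1-u_+}\qquad\text{for all }i, \tag{A.3}
$$

except with probability at most $\mathsf P(x_1>x_*/2)+\mathsf Q(x_1>x_*)$.

*Proof.* Put $\widetilde U(x)=U(x\wedge x_*)+\frac12u_-\sum_i(x_i-x_*)_+$, with the minimum taken coordinatewise. Its slope in each coordinate lies in $[u_-/2,u_+/2]$ everywhere. Let $\widetilde{\mathsf Q}\propto e^{\widetilde U}\mathsf P$. Let $\mathsf P_\pm\propto e^{u_\pm\sum_ix_i/2}\mathsf P$, which is the law of $x/(1-u_\pm)$.

Consider the conditional law of coordinate $i$ given the others. We need two facts.

- Under $\mathsf P_\pm$, this law is stochastically increasing in the other coordinates. Indeed, raising them from $x_j$ to $y_j$ raises the endpoints of its support, and each ratio $|t-y_j|/|t-x_j|$ is nondecreasing in $t$ on the common support.
- For the same values of the other coordinates, the conditional law under $\widetilde{\mathsf Q}$ lies stochastically between those under $\mathsf P_-$ and $\mathsf P_+$. This holds because the slope bounds make the likelihood ratios monotone.

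Run systematic-scan Gibbs samplers $x^{(t)}$ for $\mathsf P$ and $y^{(t)}$ for $\widetilde{\mathsf Q}$. At each update, apply the two conditional quantile functions to the same uniform variable. By scaling, $x^{(t)}/(1-u_\pm)$ are then the Gibbs samplers for $\mathsf P_\pm$ driven by these same variables. Start from $x^{(0)}\sim\mathsf P$ and $y^{(0)}=x^{(0)}/(1-u_-)$. The two facts show, by induction, that $(x^{(t)},y^{(t)})$ satisfies (A.3) at all times.

The law of $x^{(t)}$ is always $\mathsf P$. The density of $\widetilde{\mathsf Q}$ is positive and continuous on a connected open set, and its integrals over single coordinates are locally bounded. Its Gibbs sampler is therefore irreducible and aperiodic, and converges in total variation from an absolutely continuous start (Roberts and Smith, 1994). Any weak limit point of the joint laws couples $\mathsf P$ and $\widetilde{\mathsf Q}$ and satisfies the closed condition (A.3).

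Finally, $\mathsf Q$ and $\widetilde{\mathsf Q}$ agree conditionally on $x_1\le x_*$. Also $\widetilde{\mathsf Q}(x_1>x_*)\le\mathsf P(x_1>x_*/2)$, by (A.3). This bounds their total variation distance by the stated probability. ∎

**Lemma 2 (from interlacing to rank).** Let $x,x'\in(0,\infty)^d$ be nonincreasing, with $x'_{i+k}\le x_i\le x_i'$ whenever the indices are defined. Then there are real $d\times d$ matrices $T,T'$ with squared singular values $x,x'$ and $\operatorname{rank}(T-T')\le k$.

*Proof.* Set $x_l=\infty$ for $l\le0$, and $x_i^{[j]}=\min(x_i',x_{i-j})$. Then $x^{[0]}=x$, $x^{[k]}=x'$, and

$$
x_i^{[j+1]}\ge x_i^{[j]}\ge x_{i+1}^{[j+1]} .
$$

Any such interlacing step is realized by adding a real positive semidefinite matrix of rank at most one (Horn and Johnson, 2013, Section 4.3). So, with $T=\operatorname{diag}(x)^{1/2}$, there is $W\succeq0$ of rank at most $k$ such that $T^2+W$ has eigenvalues $x'$. Take $T'=(I+T^{-1}WT^{-1})^{1/2}T$. ∎

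**Lemma 3 (crowding).** Let $x\sim\mathsf P$ and $d\le n$. With probability at least $1-1/n$, simultaneously for all $t,w>0$,

$$
\#\{i:t\le x_i\le(1+w)t\}\le\max\{1+64\log n,\ 4w\sqrt{dt}\}.
$$

*Proof.* Call the count $h$, put $\zeta=t+\mathrm itw$, and let $\mathcal R=(G^\top G-\zeta)^{-1}$. Then $\operatorname{Im}\operatorname{tr}\mathcal R\ge h/(2tw)$. If $g_j$ is column $j$ of $G$, the Schur complement formula gives

$$
\frac1{\mathcal R_{jj}}=|g_j|^2-\zeta-\sum_l\frac{\mu_l\xi_l^2}{\mu_l-\zeta}.
$$

Here the $\mu_l$ are the ordered squared singular values of $G$ without that column. The $\xi_l$ are the inner products of $g_j$ with the corresponding left singular vectors, so they are i.i.d. standard Gaussian.

We have $\mathbb P(\chi^2_l\le l/2)\le e^{-l/16}$. By a union bound, with probability at least $1-d^3n^{-4}$, for every $j$ each run of $l\ge64\log n$ consecutive $\xi$'s has sum of squares at least $l/2$.

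On this event suppose $h>1+64\log n$. By interlacing, at least $h-1$ consecutive $\mu_l$ lie in the window. Each contributes at least $\xi_l^2/(2w)$ to $-\operatorname{Im}(1/\mathcal R_{jj})$, and all other contributions are nonnegative. Hence $|\mathcal R_{jj}|\le8w/h$. Summing over $j$ gives $h/(2tw)\le8dw/h$, which is the claim. ∎

### A.4 Proof of Theorem 4

Put $m=p+q$ and $J=LL^\top$, and let $J_{XY}$ be the off-diagonal block of $J$. Given $L$, the rows of $Z=[X,Y]$ have covariance $I+\sigma_J^2J$.

**(a)** The within-view covariances lie between $I$ and $2I$. Therefore $\rho_1\le\sigma_J^2$ and

$$
\tfrac14\sigma_J^4\|J_{XY}\|_F^2\le\Delta\le r_J\sigma_J^4 .
$$

Moreover,

$$
\mathbb E\|J_{XY}\|_F^2=\frac{pq\,r_J(m-r_J)}{m(m-1)(m+2)}\ge cr_J .
$$

The quantity $\|J_{XY}\|_F$ is a 2-Lipschitz function of a Haar element of $SO(m)$, so its variance is $O(1/m)$ (Meckes, 2019, Chapter 5). This proves (a).

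**(b)** The law of $Z$, averaged over $L$, is invariant under left and right rotations. Put $b=\sigma_J^2/(1+\sigma_J^2)$. The $d=\min(n,m)$ squared singular values of $Z$ have law $\mathsf Q\propto e^U\mathsf P$, where

$$
U(x)=\log\mathbb E_J\exp\Big(\frac b2\sum_ix_iJ_{ii}\Big).
$$

Set $x_j=0$ for $j>d$. Write $\langle\cdot\rangle$ for expectation over $J$ under this exponential tilt, so that $2\partial_iU=b\langle J_{ii}\rangle$.

Under an infinitesimal rotation of the $(i,j)$ plane, the entries $J_{ij},J_{ii},J_{jj}$ have derivatives $J_{jj}-J_{ii}$, $2J_{ij}$ and $-2J_{ij}$. Integration by parts for Haar measure gives

$$
\langle J_{ii}-J_{jj}\rangle=b(x_i-x_j)\langle J_{ij}^2\rangle .
$$

Sum over $j$ and use $\sum_jJ_{ij}^2=J_{ii}$. For $x\in(0,x_*]^d$, with $x_*=8(\sqrt n+\sqrt m)^2$, we obtain

$$
|m\langle J_{ii}\rangle-r_J|\le bx_*\langle J_{ii}\rangle .
$$

Choose $\sigma_0$ so that $\theta:=bx_*/m\le1/2$. Lemma 1 then applies with

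$$
u_\pm=\frac{br_J}{m(1\mp\theta)}\le\frac12,
$$

and its exceptional probability tends to zero by (A.1). Put $\nu=1/(1-u_-)$. With probability tending to one,

$$
\nu x_i\le x_i'\le(1+w)\nu x_i\quad\text{for all }i,\qquad w=2(u_+-u_-)\le Cr_J\sigma_J^4/n .
$$

By Lemma 3 and (A.1), with probability tending to one no window $[t,(1+w)t]$ contains more than $h$ of the $x_i$, where $h\le C(r_J\sigma_J^4+\log n)$ is a deterministic integer. Then $x'_{i+h}\le\nu x_i\le x_i'$. Lemma 2 supplies $T,T'$ with squared singular values $\nu x,x'$ and a difference of rank at most $h$. On the exceptional event, set $T'=T=\operatorname{diag}(\nu x)^{1/2}$.

Pad both matrices with zeros to size $n\times m$. With independent Haar matrices $O_1,O_2$, set

$$
Z_0=O_1TO_2,\qquad Z_1=O_1T'O_2 .
$$

A law invariant under left and right rotations is determined by the law of its singular values. So $Z_0$ has i.i.d. $\mathcal N(0,\nu)$ entries, and the law of $Z_1$ is within $o(1)$ of that of $Z$. Each view of $Z_1$ differs from the corresponding view of $Z_0$ by rank at most $h$. Hence $Z_1$ satisfies $H_0^G(2h)$. ∎

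### A.5 Proof of Theorem 5

Let $t_1\ge\dots\ge t_p$ be the squared sample canonical correlations of independent Gaussian views, and let $t_i'$ be those under the alternative. Write $f_i=t_i/(1-t_i)$ and $f_i'=t_i'/(1-t_i')$. Put

$$
\delta=\frac{n\Delta}{pq},\qquad\omega=\sqrt{c_Xc_Y(1-c_X)(1-c_Y)} .
$$

Then $\delta\le n\rho_1^2/q\to0$ and $k^*\sim n\delta\omega/\pi$.

**Step 1: the association translates all the log-odds.** We construct a coupling under which, with probability tending to one,

$$
\delta_-\le\log f_i'-\log f_i\le\delta_+\quad\text{for all }i, \tag{A.4}
$$

where $\delta_\pm=(1+o(1))\delta$ are deterministic.

By invariance, take $Y$ standard Gaussian and $X=Y\Theta+E$. Here $E$ is an independent standard Gaussian matrix, and $\Theta$ is $q\times p$ diagonal with entries $\rho_j/\sqrt{1-\rho_j^2}$. Let $P_Y$ project onto the column space of $Y$. The $f_i'$ are the eigenvalues of $V^{-1}H$, where $H=X^\top P_YX$ and $V=X^\top(I-P_Y)X$.

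Given $Y$, the matrix $V$ is standard Wishart with $n-q$ degrees of freedom. It is independent of

$$
H=(G+M)^\top(G+M),\qquad M=(Y^\top Y)^{1/2}\Theta,
$$

where $G$ is standard Gaussian of size $q\times p$. Since $V$ is rotation invariant, we may replace $H$ by the diagonal matrix of its eigenvalues $x'$. By (A.1) and concentration of the column norms of $Y$, we may condition on $Y$ in an event of probability tending to one on which, uniformly,

$$
\|M\|=o(\sqrt n),\qquad\|M\|_F^2=(1+o(1))n\Delta .
$$

The law of $x'$ is proportional to $e^U\mathsf P$, with

$$
U(x)=\log\mathbb E\exp\operatorname{tr}(\Lambda^\top A).
$$

Here $A=O_1MO_2$ for independent Haar matrices $O_1,O_2$, and $\Lambda$ is $q\times p$ diagonal with entries $\sqrt{x_i}$. Write $\langle\cdot\rangle$ for the tilted expectation, and put $g_i=2\partial_iU=\langle A_{ii}\rangle/\sqrt{x_i}$. Restrict to $x_i\le x_*=8(\sqrt p+\sqrt q)^2$, so that $\chi:=\|\Lambda\|\|M\|=o(n)$.

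Let $\mathcal L_{ab}$ be differentiation along the rotation field $(e_be_a^\top-e_ae_b^\top)A$, and put $\Gamma=\Lambda A^\top-A\Lambda^\top$. Haar invariance gives, for smooth $\Phi$,

$$
\langle\mathcal L_{ab}\Phi\rangle=\langle\Phi\,\Gamma_{ab}\rangle .
$$

We apply this three times, with $B=A^\top A$, $B'=AA^\top$ and $i\le p$.

First take $a=i$, $b>p$ and $\Phi=A_{bi}$. Since $\Gamma_{ib}=\sqrt{x_i}A_{bi}$, we get $g_i=\langle A_{bi}^2\rangle$ for every $b>p$.

Next take $\Phi=A_{ai}A_{bi}$, for which $\mathcal L_{ab}\Phi=A_{ai}^2-A_{bi}^2$. Sum over $a>p$ and all $b$. Since $\|\Gamma\|\le2\chi$,

$$
(q-p)\,|qg_i-\langle B_{ii}\rangle|\le2\chi\langle B_{ii}\rangle . \tag{A.5}
$$

Finally take $a=i$ and $\Phi=B'_{ib}$, and sum over $b$. This gives $q\langle B'_{ii}\rangle-\|M\|_F^2=\langle(\Gamma B')_{ii}\rangle$. By Cauchy–Schwarz, $|(\Gamma B')_{ii}|\le\chi\{(B_{ii}B'_{ii})^{1/2}+B'_{ii}\}$. Applying the same argument to the transposed matrices, we find

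$$
\max\Big\{\big|q\langle B'_{ii}\rangle-\|M\|_F^2\big|,\ \big|p\langle B_{ii}\rangle-\|M\|_F^2\big|\Big\}\le2\chi\langle B_{ii}+B'_{ii}\rangle . \tag{A.6}
$$

As $\chi=o(n)$, (A.6) first gives $\langle B_{ii}+B'_{ii}\rangle=O(\|M\|_F^2/n)$, and then $p\langle B_{ii}\rangle=(1+o(1))\|M\|_F^2$. Because $q-p$ has order $n$, (A.5) now yields $g_i=(1+o(1))\delta$, uniformly in $i$ and $x$.

Lemma 1 and (A.1) therefore couple $x'$ with $x\sim\mathsf P$ so that $e^{\delta_-}x_i\le x_i'\le e^{\delta_+}x_i$ for all $i$, with probability tending to one. Use the same independent $V$ for both. The Courant–Fischer formula gives (A.4).

**Step 2: counting in windows.** We use the eigenvalue rigidity theorem of Yang (2022) for the law of Wachter (1980), in its counting-function form. Let

$$
t_\pm=\Big\{\sqrt{\tfrac pn\big(1-\tfrac qn\big)}\pm\sqrt{\tfrac qn\big(1-\tfrac pn\big)}\Big\}^2 .
$$

Under Assumption 1c, these stay away from $0$ and $1$. For each $\varepsilon'>0$, with probability tending to one,

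$$
\sup_{0\le t\le1}\Big|\#\{i:t_i>t\}-n\int_t^1\frac{\sqrt{\{(t_+-u)(u-t_-)\}_+}}{2\pi u(1-u)}\,du\Big|\le n^{\varepsilon'} . \tag{A.7}
$$

Take $\varepsilon'=\varepsilon/2$, so that the error is $o(k^*)$.

In the coordinate $y=\log\{u/(1-u)\}$, the measure in (A.7) has density $\frac n{2\pi}\sqrt{\{(t_+-u)(u-t_-)\}_+}$. This is largest at $u=(t_++t_-)/2=t_0$, where it equals $(1+o(1))n\omega/\pi$. Hence, with probability tending to one:

- (i) every interval of length $\delta_+$ contains at most $(1+o(1))k^*$ of the $\log f_i$;
- (ii) the interval of length $\delta_-$ ending at $\log\{t_0/(1-t_0)\}$ contains $(1+o(1))k^*$ of them.

**Step 3: part (a).** The statistic $N$ counts the eigenvalues above $t_0$ of $P_Y$ compressed to the column space of $X$. If $\operatorname{rank}(X-X_0)=j$, the column spaces of $X$ and $X_0$ share the subspace $X\ker(X-X_0)$, which has codimension at most $j$ in each. By Cauchy interlacing, each count exceeds the count for this subspace by a number in $[0,j]$. So the two counts differ by at most $j$.

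The same holds for $Y$, and thus $N(X,Y)\le N(X_0,Y_0)+k$ under $H_0^G(k)$. This proves the level. Under the alternative, (A.4), (A.7) and (ii) give $N\ge N_\alpha+(1-o(1))k^*$ with probability tending to one. This proves the power statement.

**Step 4: part (b).** By (A.4) and (i), with probability tending to one, $f'_{i+k}\le f_i\le f_i'$ for all $i$. Let $T,T'$ be the $p\times p$ matrices given by Lemma 2. On the exceptional event, set $T'=T=\operatorname{diag}(f)^{1/2}$.

Take an independent $n\times n$ Haar matrix with column blocks $O_1,O_2,O_3,O_4$ of widths $p$, $q-p$, $p$ and $n-p-q$. Define

$$
\mathcal Y=\operatorname{col}[O_1,O_2],\qquad\mathcal X_0=\operatorname{col}(O_1T+O_3),\qquad\mathcal X_1=\operatorname{col}(O_1T'+O_3).
$$

The squared cosines of the principal angles between $\mathcal X_0$ and $\mathcal Y$ are $f_i/(1+f_i)=t_i$. Outside the exceptional event, those between $\mathcal X_1$ and $\mathcal Y$ are the $t_i'$. The law of a rotation-invariant pair of subspaces is determined by the law of its principal angles. Thus $\mathcal X_0$ and $\mathcal Y$ are independent and uniform, while $(\mathcal X_1,\mathcal Y)$ is within $o(1)$ in total variation of the pair of column spaces under the alternative.

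Draw $X_0$ and $Y_0$ independently from the standard Gaussian laws conditioned to have column spaces $\mathcal X_0$ and $\mathcal Y$. Unconditionally, they are independent standard Gaussian matrices. Put

$$
X_1=X_0+O_1(T'-T)O_3^\top X_0 .
$$

Since $X_0=(O_1T+O_3)O_3^\top X_0$, the matrix $X_1$ has column space $\mathcal X_1$. Also $\operatorname{rank}(X_1-X_0)\le k$, so $(X_1,Y_0)$ satisfies $H_0^G(k)$.

The law of $(X_1,Y_0)$ is invariant under separate right rotations of the two views, and whitening commutes with right rotations. Given the column spaces, the whitened views are therefore independent uniform orthonormal bases. The same is true for the Gaussian alternative with identity within-view covariances, once the features of each view are rotated by an independent Haar matrix.

The two laws of the whitened views thus differ by $o(1)$. The power of the test, averaged over these feature rotations, is at most $\alpha+o(1)$, which proves (b).

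**Step 5: part (c).** Under independence, $\sum_it_i$ is the trace of a product of two independent uniform projections. Its variance is

$$
\frac{2pq(n-p)(n-q)}{n^2(n-1)(n+2)}\to2\omega^2 .
$$

By (A.4) and (A.7), with probability tending to one,

$$
\sum_i(t_i'-t_i)=(1+o(1))\,\delta\sum_it_i(1-t_i)=(1+o(1))\,n\delta\omega^2 .
$$

Since $n\delta\to\infty$, it follows that $z=(1+o_{\mathbb P}(1))\,n\delta\omega/\sqrt2$. Comparing with $k^*\sim n\delta\omega/\pi$ completes the proof. ∎
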